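\documentclass[11pt,letterpaper]{article}
\usepackage{times,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Competitive Equilibria with a Bounded Budget Ratio:\\ How Much Inequality Makes a Market Tractable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study token markets for divisible items with separable piecewise-linear concave valuations. A competitive equilibrium is easy to compute if the budgets may be arbitrary, and PPAD-hard to compute if they must be equal. We locate the budget ratio at which the complexity changes, up to logarithmic factors.

Consider $n$ agents, $m$ items and integer marginal values at most $V$. Every agent must get an exactly optimal bundle, and an $\eps$ fraction of each item may remain unsold. A ratio of $O(\eps^{-1}\log^2(2nmV))$ between the largest and the smallest budget can be achieved in time polynomial in the input size and $1/\eps$, while every integer ratio below $1/(16\eps)$ is PPAD-hard. If items are valued in units of size $1/Q$, the market can be cleared exactly with ratio $O(Q\log(2nmV))$, in time polynomial in the input size and $Q$, while ratio $Q/16$ is PPAD-hard when $16$ divides $Q$.

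For unit-demand agents with an outside option, when identical agents must get identical budgets, ratio $3n$ is achievable in polynomial time and ratio $n^{1/5}$ is PPAD-hard.
\end{abstract}

\section{Introduction}

A planner has divisible items to distribute. She posts anonymous prices and hands out tokens, which have no value outside the market. She would like every agent to receive a best affordable bundle, and she would like the budgets to be close to one another.

Earlier work treats this problem from several directions:
\begin{enumerate}
\item Andelman, Feldman, Fiat and Mansour \cite{AFFM21} let the budgets be arbitrary. For positive additive valuations, they compute prices and budgets that support any given Pareto optimal allocation. They ask about non-additive valuations, including unit demand, and they propose studying markets as a function of the diversity of the budgets.
\item With prescribed budgets, the problem becomes hard just beyond additivity. For separable piecewise-linear concave (SPLC) valuations it is PPAD-hard \cite{CT09,VY11}. It stays hard with a clearing error below $1/11$ \cite{DFHM24b}, and even below $1/3$ with equal budgets \cite{S26}. Equal-budget markets of unit-demand agents \cite{HZ79} are hard as well \cite{CCPY22,LTY26}.
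\item One may give up the optimality of the bundles. Garg, Tao and V\'egh \cite{GTV25} obtain approximate equilibria from Nash welfare. The known constant-error hardness results for approximately optimal bundles assume the PCP-for-PPAD conjecture \cite{DFHM26,BLXZ26}.
\item For indivisible items, budgets are perturbed in order to restore the existence of equilibria \cite{Budish11,BNT21,BK19}.
\end{enumerate}

We keep the bundles exactly optimal, and ask how unequal the budgets must be allowed to become before an equilibrium can be found efficiently. The \emph{ratio} of an equilibrium is its largest budget divided by its smallest.

\medskip
\noindent{\bf Main result:} Consider an SPLC market with $n$ agents, $m$ items and integer marginal values at most $V$. If an $\eps$ fraction of each item may remain unsold, then ratio $O(\eps^{-1}\log^2(2nmV))$ can be achieved in time polynomial in the input size and $1/\eps$. Every integer ratio below $1/(16\eps)$ is PPAD-hard.
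\medskip

The same proofs cover exact clearing. If items are valued in units of size $1/Q$, then ratio $O(Q\log(2nmV))$ is achievable in time polynomial in the input size and $Q$, and ratio $Q/16$ is PPAD-hard when $16$ divides $Q$. With no bound on $Q$, exact clearing is PPAD-hard for \emph{every} ratio given in binary.

A small example explains the threshold.
\begin{itemize}
\item An item consists of $Q$ units. Alice wants $Q-1$ of them before she buys anything else. If nobody else spends on the item, the spare unit drives its price to zero, and Alice's tokens go elsewhere.
\item Now Bob spends one token on the item. If he gets only the spare unit, then a unit costs one token and Alice pays $Q-1$.
\end{itemize}
So one token of Bob's controls $Q-1$ tokens of Alice's. If the ratio must be well below $Q$, the planner cannot compensate Alice, and Alice acts as a logical gate. Our algorithm shows that, up to logarithmic factors, this is the only obstacle.

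We also treat unit-demand agents with an outside option, requiring identical budgets for identical agents. There, ratio $3n$ is achievable in polynomial time with exact clearing, and ratio $n^{1/5}$ is PPAD-hard.

To our knowledge, these are the first polynomial-time algorithms with such guarantees for either class of valuations, and the first hardness results that hold for arbitrarily large ratios. The hardness results do not use the PCP-for-PPAD conjecture.

Several ingredients are borrowed. Searching over welfare weights goes back to Negishi \cite{Negishi60}. Favoring agents who spend too little is the method of \cite{BKV18}, and a nonconvex potential was used for markets of chores in \cite{CKMN24}. Reducing \textsc{Pure-Circuit} to buyers who fill an input before an output follows \cite{DFHM24b}. The new ingredients are a pricing rule under which an agent's influence on a price is bounded by her share of the item, a potential whose gradient tracks spending, and gates that work for all budgets in $[1,R]$.

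\subsection{Roadmap for this paper}

Section~\ref{sec:model} defines the problem. Section~\ref{sec:alg} gives the algorithm for SPLC markets, and Section~\ref{sec:hard} gives the lower bound. Section~\ref{sec:unit} treats unit demand. Section~\ref{sec:disc} lists what remains open.

\section{Model and Problem}\label{sec:model}

There are $n$ agents and $m$ divisible items, each in unit supply. An allocation is a matrix $x\ge0$ with $\sum_i x_{ij}\le1$ for every item $j$. Logarithms are natural.

In an \emph{SPLC market}, agent $i$ has value $v_i(x_i)=\sum_j v_{ij}(x_{ij})$. Each $v_{ij}$ is concave, nondecreasing and piecewise linear on $[0,\infty)$, with $v_{ij}(0)=0$. Its pieces of positive slope are called \emph{segments}. Slopes are integers at most $V$. Lengths are rational, and the last one may be infinite. The market has \emph{granularity} $Q$ if all finite lengths are multiples of $1/Q$. This describes items that come in $Q$ identical copies, with diminishing values for additional copies.

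\subsection{Main problem}

An agent's \emph{demand set}, given prices $p\ge0$ and a budget $b_i$, consists of her most valuable bundles of cost at most $b_i$.

\begin{definition}
An allocation $x$ is \emph{$\eps$-clearing} at prices $p$ if $\sum_i x_{ij}\ge1-\eps$ whenever $p_j>0$. A triple $(x,p,b)$ is an \emph{$\eps$-equilibrium} if $x$ is $\eps$-clearing and every $x_i$ is in the demand set of agent $i$. It is a \emph{competitive equilibrium} if $\eps=0$. It has \emph{ratio at most $R$} if, after scaling prices and budgets, $1\le b_i\le R$ for all $i$.
\end{definition}

The algorithm chooses the budgets, subject only to the bound on the ratio.

We work with weights $w_i>0$. A pair $(w,p)$ \emph{supports} $x$ if each $x_i$ maximizes $w_iv_i(y)-p\cdot y$ over all bundles $y$. In that case $x_i$ is in the demand set for the budget $p\cdot x_i$, which we call the agent's \emph{spending}. If the agent is \emph{satiated}, meaning that no bundle is more valuable than $x_i$, then $x_i$ is also in the demand set for every larger budget.

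The \emph{bid} of a segment of agent $i$ is $w_i$ times its slope. We specify an allocation by the amount placed in each segment. It is supported by $(w,p)$ if
\begin{equation}\label{eq:support}
\begin{gathered}
\text{every nonempty segment bids at least the price of its item,}\\
\text{and every segment that is not full bids at most that price.}
\end{gathered}
\end{equation}
In the algorithm we replace infinite lengths by $2$. Such a segment is never full, so \eqref{eq:support} is unaffected.

\section{Pricing and Budgets with a Bounded Ratio}\label{sec:alg}

\subsection{Overview}

Any weights determine bids, and an auction for each item then gives a supported allocation. We seek weights at which every agent who is not satiated spends at least $1$, and nobody spends much more.

We first choose the auction so that an agent can move a price only in proportion to her share of the item (Section~\ref{sec:item}). This yields a potential whose derivative in $\log w_i$ is roughly the spending of agent $i$. We then raise the weights of agents who spend too little and lower the weights of agents who spend too much, using a linear program to handle near-ties (Section~\ref{sec:market}). Finally, cancelling cycles turns the near-ties into exact ties (Section~\ref{sec:exact}).

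Two cases are handled together. In the \emph{exact case}, the market has granularity $Q$ and $\eps=0$. In the \emph{general case}, the lengths are arbitrary and $0<\eps<1$. Let $\Lambda$ be the least positive integer with $2^\Lambda\ge64nmV(\Lambda+2)$, so that $\Lambda=O(\log(2nmV))$. Put
\[
H=\begin{cases}Q&\text{in the exact case,}\\ \lceil 6\Lambda/\eps\rceil&\text{in the general case,}\end{cases}
\qquad \kappa=3\Lambda H,\qquad P=16n\kappa,\qquad B=4PV.
\]
Weights will never exceed $4P$, so bids will never exceed $B$.

\subsection{Pricing a single item}\label{sec:item}

Fix an item. Lay its segments along the positive half-line in nonincreasing order of bids, breaking ties in a fixed order. Let $\beta(q)$ be the bid at position $q$. We take $\beta$ to be left-continuous, and zero after the last segment. We now define a \emph{reserve} $r$ and a set $S\subseteq(0,1]$ of served positions.

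In the exact case, let $r=\beta(1)$ and $S=\{q\in(0,1]:\beta(q)>0\}$.

In the general case, let $\theta(q)=\big(\max\{0,q-1+\eps\}/\eps\big)^\Lambda$ for $q\in[0,1]$. Let $r\ge0$ be the solution of
\begin{equation}\label{eq:reserve}
r=\int_0^1\max\{\beta(q)-r,0\}\,d\theta(q),
\end{equation}
and let $S=\{q\in(0,1]:\beta(q)>r\}$. The solution is unique, because the right side is continuous and nonincreasing in $r$. Once $S$ is known, \eqref{eq:reserve} is a linear equation, so $r$ is computable in polynomial time.

In both cases, the price of the item is $p=\max\{r,\beta(1)\}$, and each agent receives her positions in $S$. Doing this for all items defines the prices $p(w)$ and the \emph{served allocation}.

\begin{lemma}\label{lem:rule}
The reserve and the price are nondecreasing, homogeneous of degree one and piecewise linear in $w$, and $r\le p\le2r$. Whether they vanish does not depend on $w$. The served allocation is $\eps$-clearing and satisfies \eqref{eq:support}.
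\end{lemma}

\begin{proof}
Each $\beta(q)$ is nondecreasing and homogeneous in $w$, and hence so are $r$ and $p$. It follows that they are continuous and that their vanishing does not depend on $w$. For a fixed order of the bids and a fixed set $S$, the reserve is linear in $w$. In the general case \eqref{eq:reserve} gives $r\ge\beta(1)-r$, so $p\le2r$.

Served positions bid at least $r$ and at least $\beta(1)$. Every other position bids at most $r$, or lies beyond $1$ and bids at most $\beta(1)$. This gives \eqref{eq:support}. Suppose that $r>0$. In the exact case $S=(0,1]$. In the general case, \eqref{eq:reserve} shows that $S$ extends beyond $1-\eps$.
\end{proof}

For an item with $r>0$ define
\[
\phi=r\Big(1+\int_S\log\frac{\beta(q)}{r}\,dq\Big),
\]
and put $\phi=0$ if $r=0$. Let $\Psi(w)$ be the sum of $\phi$ over all items. The integral equals $\int_0^1\log\max\{\beta/r,1\}\,dq$, so $\Psi$ is continuous and homogeneous of degree one. Also, $\Psi(w)\ge\|p(w)\|_1/2$. The function $\Psi$ is used only in the analysis.

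The next lemma is the heart of the argument. Dots denote derivatives in $t$.

\begin{lemma}\label{lem:rate}
Let $w_i(t)=w_ie^{td_i}\le4P$ for $t\in[0,1]$. For all but finitely many $t$,
\[
\dot\Psi=\sum_i g_id_i,\qquad\text{where}\quad s_i/2\le g_i\le\kappa(s_i+1),
\]
and $s_i$ is the spending of agent $i$ in the served allocation at $w(t)$.
\end{lemma}

\begin{proof}
Along this path, two linear functions of $w$ either coincide or agree at finitely many times. So, apart from finitely many times, the order of all bids and reserves is locally constant. Fix such a time and an item with $r>0$. Let $S_i$ be the positions served to agent $i$, so that she receives the amount $|S_i|$.

We claim that $\dot r=r\sum_i\lambda_id_i$, where $\lambda_i\ge0$, $\sum_i\lambda_i=1$, and
\begin{equation}\label{eq:influence}
\lambda_i\le H|S_i|\qquad\text{whenever } r\ge B2^{-\Lambda}.
\end{equation}
In the exact case, $\lambda_i=1$ for the owner of position $1$, and she receives at least $1/Q$.

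In the general case, \eqref{eq:reserve} reads $r\,(1+\int_Sd\theta)=\int_S\beta\,d\theta$. Differentiating gives
\[
\lambda_i=\frac{\int_{S_i}\beta\,d\theta}{r\,(1+\int_Sd\theta)},
\]
and these numbers sum to $1$. Since $\beta$ is nonincreasing, $\beta(q)\theta(q)\le\int_0^1\beta\,d\theta\le2r$. For $y\in[0,1]$ we have $y^{\Lambda-1}\le2y^\Lambda+2^{1-\Lambda}$, and so $\theta'\le(\Lambda/\eps)(2\theta+2^{1-\Lambda})$. Therefore
\[
\beta\theta'\le(\Lambda/\eps)(4r+2^{1-\Lambda}B)\le6\Lambda r/\eps
\]
when $r\ge B2^{-\Lambda}$. This proves \eqref{eq:influence}.

Differentiating $\phi$ now gives
\[
\dot\phi=\sum_i r\,(|S_i|+c\lambda_i)\,d_i,\qquad c=1-|S|+\int_S\log\frac{\beta}{r}\,dq .
\]
Here $0\le c\le1+\log(B/r)$. The coefficient of $d_i$ is at least $r|S_i|\ge p|S_i|/2$. If $r\ge B2^{-\Lambda}$, it is at most
\[
r|S_i|\,(1+(1+\Lambda)H)\le\kappa\,p|S_i|.
\]
Otherwise it is at most $r(2+\log(B/r))\le(\Lambda+2)B2^{-\Lambda}\le\kappa/m$, by the choice of $\Lambda$. Summing over the items proves the lemma.
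\end{proof}

\subsection{Pricing the complete market}\label{sec:market}

Put $\delta=1/(2(n+m)^2P)$ and $\tau=\delta/(16\kappa P)$. For weights $w$ with prices $p=p(w)$, let $X(w)$ be the polytope of allocations that are $\eps$-clearing at $p$ and satisfy two further conditions:
\begin{itemize}
\item segments of item $j$ that bid more than $(1+\delta)p_j$ are full;
\item segments of item $j$ that bid less than $p_j/(1+\delta)$ are empty.
\end{itemize}
This polytope contains the served allocation.

Start with $w_i=1/V$ for all $i$, and repeat the following.
\begin{enumerate}
\item Let $p=p(w)$. If $\|p\|_1>P$, halve all weights and return to the beginning of this step.
\item Let $U=\{i:w_i\le2P\}$. By linear programming, look for $x\in X(w)$ such that
\begin{equation}\label{eq:goal}
p\cdot x_i\ge1\quad(i\in U),\qquad\quad p\cdot x_i\le10\kappa\quad(\text{all }i).
\end{equation}
If there is one, stop.
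\item Otherwise, duality provides vectors $y,z\ge0$, with $y$ supported on $U$ and $\|y\|_1+\|z\|_1=2P$, such that
\begin{equation}\label{eq:farkas}
\sum_iy_i(p\cdot x_i-1)+\sum_iz_i(10\kappa-p\cdot x_i)<0\qquad\text{for all }x\in X(w).
\end{equation}
Round $y$ and $z$ down to integer vectors. Multiply each $w_i$ by $(1+\tau)^{y_i-2\kappa z_i}$.
\end{enumerate}

\begin{lemma}\label{lem:stop}
The procedure stops in time polynomial in the input size and $H$.
\end{lemma}

\begin{proof}
In Step 3 every exponent has absolute value at most $4\kappa P$. Each weight therefore changes by a factor of at most $e^{\delta/4}\le\sqrt{1+\delta}$. Only agents in $U$ are raised, so the weights stay below $4P$. We show that every update increases
\[
\Phi(w)=4\kappa\sum_i\log w_i-\Psi(w)
\]
by at least $\tau$.

In Step 1 we have $\Psi>P/2=8n\kappa$. Halving the weights gains $\Psi/2-4\kappa n\log2>1$.

For Step 3, let $y,z$ denote the rounded vectors, and follow the path
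\[
w_i(t)=w_i(1+\tau)^{t(y_i-2\kappa z_i)},\qquad 0\le t\le1.
\]
By monotonicity and homogeneity, each price stays within a factor $\sqrt{1+\delta}$ of its initial value. Hence the served allocation $x$ at $w(t)$ lies in $X(w)$. Its spendings $s_i$ at the prices $p(w(t))$ satisfy $|s_i-p\cdot x_i|\le\delta P\le1/2$.

Rounding increases the left side of \eqref{eq:farkas} by at most $n+P$. Replacing $p\cdot x_i$ by $s_i$ increases it by at most another $P$. Thus
\[
\sum_iy_i(s_i+1)-\sum_iz_is_i\le2\|y\|_1-10\kappa\|z\|_1+n+2P.
\]
By Lemma~\ref{lem:rate}, $\dot\Psi$ is at most $\kappa\log(1+\tau)$ times the left side. Since $\|y\|_1+\|z\|_1\ge2P-2n$, we obtain
\begin{align*}
\frac{\dot\Phi}{\kappa\log(1+\tau)}
&\ge4\|y\|_1-8\kappa\|z\|_1-\big(2\|y\|_1-10\kappa\|z\|_1+n+2P\big)\\
&\ge2(2P-2n)-n-2P\ \ge\ P.
\end{align*}
So the step gains at least $\kappa P\log(1+\tau)\ge\tau$.

Initially all bids are at most $1$. Then $\phi\le r(1+\log(1/r))\le1$ for each item, and $\Phi\ge-4\kappa n\log V-m$. At all times $\Phi\le4\kappa n\log(4P)$. The number of updates is therefore polynomial. Each weight is $1/V$ times a power of $2$ and a power of $1+\tau$, with polynomially bounded exponents. So all numbers have polynomial size.
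\end{proof}

\subsection{Supporting the allocation exactly}\label{sec:exact}

An allocation in $X(w)$ satisfies \eqref{eq:support} only up to a factor $1+\delta$. We repair this with the standard proximity argument for minimum-cost flows (cf.\ \cite{GT89}).

\begin{lemma}\label{lem:exact}
Let $p=p(w)$ and $x\in X(w)$. In polynomial time one can find $w'\ge w$, prices $p\le p'\le2p$, and an allocation $x'$ supported by $(w',p')$. Moreover, $x'$ sells the same amount of every item as $x$, and $p\cdot x'_i=p\cdot x_i$ for all $i$.
\end{lemma}

\begin{proof}
Segments of items with price zero are full, and we leave them alone. Regard each other segment $e$ as an edge between its item $j$ and its agent $i$. Let $f_e$ be the number of tokens spent on it. Its capacity is $p_j$ times its length. Let $\rho_e$ be its bid divided by $p_j$.

The residual graph has an arc $j\to i$ of gain $\rho_e$ if $e$ is not full, and an arc $i\to j$ of gain $1/\rho_e$ if $e$ is nonempty. As $x\in X(w)$, every residual arc of $f$ has gain at most $1+\delta$.

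Let $f'$ maximize $\sum_ef'_e\log\rho_e$, subject to the capacities and to having the same total as $f$ at every agent and item. Minimum-mean cycle cancelling \cite{GT89} finds $f'$ in polynomial time. It is exact here, since comparing mean costs amounts to comparing powers of rational numbers. Let $x'$ be the corresponding allocation.

Put $N=n+m$, and decompose $f'-f$ into simple cycles of residual arcs of $f$. By the optimality of $f'$, the gains on each cycle have product at least $1$. So every arc on these cycles has gain at least $(1+\delta)^{-N}$. A residual arc of $f'$ is either residual for $f$ or the reverse of such an arc. Its gain is thus at most $(1+\delta)^N$.

No residual cycle of $f'$ has gain above $1$. Let $\pi(v)$ be the largest gain of a residual path starting at $v$, the empty path included. Then $1\le\pi(v)\le(1+\delta)^{N^2}\le2$. Moreover, $\pi(j)\ge\rho_e\pi(i)$ if $e$ is not full, and $\rho_e\pi(i)\ge\pi(j)$ if $e$ is nonempty. These are the conditions \eqref{eq:support} for $w'_i=\pi(i)w_i$ and $p'_j=\pi(j)p_j$.
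\end{proof}

Apply the lemma to the allocation found in Step 2, and set $b_i=\max\{1,p'\cdot x'_i\}$. By \eqref{eq:goal}, all budgets lie in $[1,20\kappa]$, and every agent in $U$ spends exactly her budget. An agent outside $U$ bids more than $2P$ on each of her segments, which exceeds every price. All her segments are therefore full, and she is satiated. This proves the following.

\begin{theorem}\label{thm:alg}
Consider an SPLC market with $n$ agents, $m$ items and integer slopes at most $V$.
\begin{enumerate}
\item For every rational $0<\eps<1$, an $\eps$-equilibrium of ratio $O(\eps^{-1}\log^2(2nmV))$ can be computed deterministically in time polynomial in the input size and $1/\eps$.
\item If the market has granularity $Q$, a competitive equilibrium of ratio $O(Q\log(2nmV))$ can be computed deterministically in time polynomial in the input size and $Q$.
\end{enumerate}
\end{theorem}

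\section{Smaller Ratios are Hard}\label{sec:hard}

\subsection{Circuits}

An instance of \textsc{Pure-Circuit} is a set of nodes, each of which is the output of exactly one gate. The nodes of a gate are distinct. A solution assigns each node a value in $\{0,1,\bot\}$ subject to the following rules.
\begin{itemize}
\item A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}
Finding a solution is PPAD-complete \cite{DFHM24a}. By copying nodes through trees of PURIFY gates, we may assume that each node is an input of at most one gate.

We use a single kind of gate. An \emph{inverter} has one or two inputs and one output, or else one input and two ordered outputs. It requires:
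\begin{itemize}
\item[(G1)] if some input is $1$, then all outputs are $0$;
\item[(G2)] if all inputs are $0$, then all outputs are $1$;
\item[(G3)] if there are two outputs, then the first is $1$ or the second is $0$.
\end{itemize}
A NOR gate is an inverter. A PURIFY gate is simulated by a one-output inverter followed by a two-output inverter. So it is PPAD-hard to solve circuits of inverters in which each node is read by at most one gate.

\subsection{The market}

Fix an integer $R\ge1$, and put $Q=16R$ and $G=24R$. For each unread node, add a gate that reads it and has no outputs. The market has an item for each node and one extra item, called item $0$. It has an agent for each gate, with the following segments.
\begin{center}
\begin{tabular}{lcc}
item & length & slope\\ \hline
each input & $1-1/Q$ & $G^3$\\
first output & $2/Q$ & $G^2$\\
second output & $2/Q$ & $G$\\
item $0$ & $\infty$ & $1$
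\end{tabular}
\end{center}
One further agent has only the segment on item $0$. Each node $u$ is thus valued by two agents, its \emph{producer} and its \emph{reader}. No agent can be satiated, so an equilibrium with equal budgets exists \cite{VY11}.

Consider any $\eps$-equilibrium with $\eps<1/Q$ and budgets in $[1,R]$. Because of item $0$, every agent spends her whole budget, and she spends it only on her segments. The extra agent forces $p_0\ge1$.

If $p_u>0$ for a node $u$, then more than $1-1/Q$ of $u$ is sold. Hence its producer buys a positive amount. Also,
\[
p_u\le\frac{2R}{1-1/Q}\le3R.
\]
Finally, optimality of the bundles gives the following. Suppose that an agent has a segment of slope $s$ on item $j$ that is not full, and a nonempty segment of slope $s'$ on item $j'$. Then
\begin{equation}\label{eq:bpb}
p_{j'}\le p_j\,s'/s .
\end{equation}

Give node $u$ the value $0$ if $p_u\le1/8$, the value $1$ if its producer's segment is full, and the value $\bot$ otherwise.

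\begin{lemma}
This assignment is well defined and satisfies (G1)--(G3).
\end{lemma}

\begin{proof}
If the producer's segment on $u$ is full, then the reader's segment on $u$ is not. Suppose that also $p_u\le1/8$. By \eqref{eq:bpb}, the reader then buys only items of price at most $1/8$. These are among the at most three nodes of her gate, so she spends at most $3/8$. This is impossible, and the assignment is well defined.

(G1) If an input is $1$, the gate agent's segment on it is not full. She buys some of every output of positive price. By \eqref{eq:bpb}, each output has price at most $3R/G=1/8$.

(G2) If all inputs are $0$, then filling all her segments on nodes costs at most
\[
2\cdot\tfrac18+2\cdot\tfrac2Q\cdot3R=1 .
\]
Suppose that an output segment is not full. That output has a positive price, since otherwise she would take more of it. She buys none of item $0$, since \eqref{eq:bpb} would give $p_0\le1/8$. So she spends less than $1$, a contradiction.

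(G3) If the first output is not $1$, her segment on it is not full. If the second output has a positive price then she buys some of it, and \eqref{eq:bpb} bounds its price by $3R/G=1/8$.
\end{proof}

The market has size polynomial in the size of the circuit and in $\log R$. We have shown:

\begin{theorem}\label{thm:hard}
Let $R\ge1$ be an integer, either fixed or given in binary, and let $0\le\eps<1/(16R)$. Computing an $\eps$-equilibrium of ratio at most $R$ in an SPLC market is PPAD-hard. This holds even if the granularity is $16R$, the slopes are at most $(24R)^3$, and each agent values at most four items.
\end{theorem}

\section{Unit-Demand Agents}\label{sec:unit}

A bundle is now a lottery over single items and an outside option of value and price zero. That is, $\sum_jx_{ij}\le1$ and $v_i(x_i)=\sum_jv_{ij}x_{ij}$, where $v_{ij}\in\{0,\dots,V\}$ and $V\ge1$. This is the market of Hylland and Zeckhauser \cite{HZ79} with an outside option. An equilibrium is \emph{symmetric} if agents with identical valuations have identical budgets.

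\subsection{Efficient computation}

Let $W(w)$ be the maximum of $\sum_iw_iv_i(x_i)$ over all allocations, and let $W_j(w)$ be the maximum when item $j$ is removed. In this section, put $p_j(w)=W(w)-W_j(w)$. These are the maximal Walrasian prices of the assignment market, and in particular they are optimal dual prices \cite{Leonard83,GS99}. So $(w,p(w))$ supports every optimal allocation, and such an allocation sells all items of positive price.

\begin{lemma}\label{lem:unitrate}
Let $w(t)$ move along a line segment. For all but finitely many $t$,
\[
\dot p_j=\sum_i\frac{\dot w_i}{w_i}\,\big(p\cdot x_i-p\cdot x^j_i\big),
\]
where $x$ and $x^j$ are any allocations attaining $W$ and $W_j$ at $w(t)$.
\end{lemma}

\begin{proof}
Both $W$ and $W_j$ are convex and piecewise linear. So, apart from finitely many times,
\[
\dot p_j=\sum_i\dot w_i\,\big(v_i(x_i)-v_i(x_i^j)\big).
\]
Deleting $p_j$ from the optimal dual solution leaves a feasible dual solution of value $W-p_j=W_j$ for the smaller market. By complementary slackness, $w_iv_i(x_i)-p\cdot x_i=w_iv_i(x_i^j)-p\cdot x_i^j$ for every $i$.
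\end{proof}

Thus raising a weight raises any price at a rate of at most that agent's spending. It therefore suffices to raise the weights of agents who spend little.

\begin{theorem}\label{thm:unitalg}
In a unit-demand market with an outside option and $n$ agents, a symmetric competitive equilibrium of ratio at most $3n$ can be computed in polynomial time.
\end{theorem}

\begin{proof}
Put $\eta=1/(32n^2)$. We maintain weights $w$, initially all $1$, and an upper bound $M$ on all prices, initially $V$.

In an iteration, let $p=p(w)$, $a=M/(2n)$ and $U=\{i:w_i\le2M\}$. Define
\[
\sigma_i=\max_y\,\big(w_iv_i(y)-p\cdot y\big),\qquad e_i(x)=w_iv_i(x_i)-\sigma_i\le p\cdot x_i .
\]
Solve the following linear program over allocations:
\[
\max_x\ \sum_iw_iv_i(x_i)-\eta\sum_{i\in U}\max\{a-e_i(x),0\}.
\]
Duality gives an optimum $x'$ and multipliers $d\in[0,1]^n$ with three properties:
\begin{itemize}
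\item $x'$ is optimal for the weights $w'_i=w_i(1+\eta d_i)$;
\item $d_i=0$ if $i\notin U$ or $e_i(x')>a$;
\item $d_i=1$ if $i\in U$ and $e_i(x')<a$.
\end{itemize}
By averaging, we may take $x'$ and $d$ to treat identical agents identically. Their weights then remain equal throughout.

By Lemma~\ref{lem:unitrate}, in the box between $w$ and $(1+\eta)w$ all prices are at most $e^{n\eta}M\le2M$. Hence, for $\bar w$ and $\hat w$ in this box,
\begin{equation}\label{eq:lip}
\|p(\bar w)-p(\hat w)\|_\infty\le2M\sum_i|\bar w_i-\hat w_i|/w_i\le2n\eta M=\frac M{16n}.
\end{equation}

If $e_i(x')\ge a$ for all $i\in U$, we stop and output $x'$ and $p'=p(w')$. By \eqref{eq:lip}, agents in $U$ spend at least $7M/(16n)$, and nobody spends more than $17M/16$. An agent outside $U$ has a weight above every price. Since her values are integers, she is satiated. The budgets $b_i=\max\{p'\cdot x'_i,\,7M/(16n)\}$ give a symmetric equilibrium of ratio at most $17n/7$.

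Otherwise $\|d\|_1\ge1$. Let $x$ be optimal at a point $w(t)$ of the segment from $w$ to $w'$, with $t<1$, and write $p^t=p(w(t))$. Comparing the optimality of $x$ and of $x'$ gives
\[
\sum_id_ie_i(x)\le\sum_id_ie_i(x')\le a\|d\|_1 .
\]
If $y$ attains $\sigma_i$, then
\begin{align*}
e_i(x)&=w_i\big(v_i(x_i)-v_i(y)\big)+p\cdot y\\
&\ge\frac{w_i}{w_i(t)}\,p^t\cdot(x_i-y)+p\cdot y\ \ge\ p^t\cdot x_i-4n\eta M .
\end{align*}
The last step uses \eqref{eq:lip} and $|p^t\cdot(x_i-y)|\le2M$. By Lemma~\ref{lem:unitrate}, each price rises along the segment by at most
\[
\eta\|d\|_1(a+4n\eta M)=\frac{5M}{8n}\,\eta\|d\|_1.
\]

Round the entries of $d$ down to multiples of $\eta$, and move to the corresponding weights. By \eqref{eq:lip}, rounding changes a price by at most $\eta M/(16n)$. Replace $M$ by the largest new price if that is larger. In terms of the unrounded $d$, the quantity $n\log M$ grows by at most $\frac{11}{16}\eta\|d\|_1$. Meanwhile $\sum_i\log w_i$ grows by at least
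\[
\frac{\eta\,(\|d\|_1-n\eta)}{1+\eta}\ge\frac{15}{16}\,\eta\|d\|_1 .
\]

So $\sum_i\log(w_i/M)$ grows by at least $\eta/4$ in each iteration. It starts at $-n\log V$. It never exceeds $n\log4$, because only agents in $U$ are raised. There are thus $O(n^3\log(4V))$ iterations, and the rounding keeps all numbers of polynomial size.
\end{proof}

\subsection{A polynomial ratio is necessary}

A single unit-demand agent cannot play the role of Alice. In a symmetric equilibrium, a group of identical agents can.

\begin{theorem}\label{thm:unithard}
In a unit-demand market with an outside option and $n$ agents, computing a symmetric competitive equilibrium of ratio at most $n^{1/5}$ is PPAD-hard.
\end{theorem}

\begin{proof}
Take a circuit of inverters with $N$ nodes, each read by at most one gate. Put $R=1000N$ and $K=900R^4$. Create one item for each node, and $K+1$ identical \emph{homes} for each gate. There are two kinds of groups.
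\begin{itemize}
\item Each gate has $K$ \emph{residents}. They value its homes at $6R$, its first output at $12R$, and its second output, if any, at $6R+1$.
\item Each node $u$ that is read by a gate has $8R$ \emph{visitors}. They value $u$ at $16R^2$ and the homes of that gate at $1$.
\end{itemize}
All other values are zero. There are $n\le1000NR^4=R^5$ agents. So it suffices to decode a symmetric equilibrium with budgets in $[1,R]$. We give node $u$ the value $0$ if $p_u\le8R^2$, the value $1$ if $p_u\ge36R^3$, and the value $\bot$ otherwise.

The members of a group solve the same linear program. It has multipliers $c,\mu\ge0$ such that $v_j\le c+\mu p_j$ for all items $j$, with equality for every item that a member holds. The favorite item of a group has only one copy, so $\mu>0$. Hence all budgets are spent, and only on items of positive value. If $c>0$, every member holds a full unit of such items.

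The homes of a gate have a common price $h$, since a dearer home would be unsold. Counting the tokens that can be spent on them gives
\[
h\le\frac{R(K+16R)}{K+1}\le2R.
\]

Fix a gate, and let $c,\mu$ be the multipliers of its residents. An output that they do not hold is bought only by its visitors, so it costs at most $8R^2$. We record two facts.
\begin{itemize}
\item[(a)] If $c=0$, an output held by the residents costs at most $2h\le4R$. So all outputs are $0$.
\item[(b)] If $c>0$, the residents hold homes, so $c+\mu h=6R$. The first output then costs at least $h+6R/\mu$, and the second costs at least $h+1/\mu$. Equality holds for each output whose value is not $0$.
\end{itemize}

(G3) If the second output is not $0$, then (b) applies and $1/\mu\ge8R^2-2R\ge6R^2$. So the first output costs at least $36R^3$.

(G1) Let an input $u$ be $1$, and let $c',\mu'$ be the multipliers of its visitors. If $c'>0$, they hold at least $8R-1$ homes. If $c'=0$, then $\mu'h\ge1$, so $\mu'p_u\ge18R^2$ and they do not hold $u$. They then spend everything on homes, and get at least $8R/h\ge4$ of them. In both cases the residents hold at most $K-3$ homes and two outputs. So $c=0$, and (a) applies.

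(G2) Let all inputs be $0$. If $h>0$, the homes are sold out, so the visitors of some input $u$ hold part of a home. For them, $1=c'+\mu'h$ and $16R^2\le c'+\mu'p_u$. This gives $h\le p_u/(16R^2)\le1/2$.

Thus the residents spend at least $K/2$ on outputs, and some output costs at least $225R^4$. By (a) and (b), $6R/\mu\ge225R^4-2R\ge216R^4$. Hence every output costs at least $1/\mu\ge36R^3$.
\end{proof}

\section{Discussion and Open Problems}\label{sec:disc}

For SPLC markets with polynomially bounded slopes, Theorems~\ref{thm:alg} and~\ref{thm:hard} determine the budget ratio needed for efficient computation, unless PPAD has polynomial-time algorithms. Up to logarithmic factors, it is $1/\eps$ with clearing error $\eps$, and it is $Q$ with exact clearing and granularity $Q$. We do not know whether the logarithms can be removed. In particular, is a constant ratio tractable when $Q$ is constant?

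Our results for unit demand are not tight. The exponent of the threshold lies between $1/5$ and $1$. The lower bound also relies on symmetry. Without that requirement, the planner could let a few members of a group bear a price increase alone, and a constant ratio might be achievable.

Finally, all our items are divisible, or are allocated by lottery. For indivisible items and additive valuations, we do not know whether a competitive equilibrium of constant ratio always exists.

\begin{thebibliography}{99}

\bibitem{AFFM21} N.~Andelman, M.~Feldman, A.~Fiat and Y.~Mansour. Competitive equilibria with unequal budgets: Supporting arbitrary Pareto optimal allocations. arXiv:2103.08634, 2021.

\bibitem{BNT21} M.~Babaioff, N.~Nisan and I.~Talgam-Cohen. Competitive equilibrium with indivisible goods and generic budgets. \emph{Mathematics of Operations Research}, 2021.

\bibitem{BK19} S.~Barman and S.~K. Krishnamurthy. On the proximity of markets with integral equilibria. In \emph{AAAI}, 2019.

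\bibitem{BKV18} S.~Barman, S.~K. Krishnamurthy and R.~Vaish. Finding fair and efficient allocations. In \emph{EC}, 2018.

\bibitem{BLXZ26} M.~Braverman, J.~Liu, E.~Xue and C.~Zhou. Hardness of approximate Hylland--Zeckhauser equilibria. arXiv:2606.00951, 2026.

\bibitem{Budish11} E.~Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6), 2011.

\bibitem{CKMN24} B.~R. Chaudhury, C.~Kroer, R.~Mehta and T.~Nan. Competitive equilibrium for chores: From dual Eisenberg--Gale to a fast, greedy, LP-based algorithm. In \emph{EC}, 2024.

\bibitem{CCPY22} T.~Chen, X.~Chen, B.~Peng and M.~Yannakakis. Computational hardness of the Hylland--Zeckhauser scheme. In \emph{SODA}, 2022.

\bibitem{CT09} X.~Chen and S.-H. Teng. Spending is not easier than trading: On the computational equivalence of Fisher and Arrow--Debreu equilibria. In \emph{ISAAC}, 2009.

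\bibitem{DFHM24a} A.~Deligkas, J.~Fearnley, A.~Hollender and T.~Melissourgos. Pure-Circuit: Tight inapproximability for PPAD. \emph{Journal of the ACM}, 2024.

\bibitem{DFHM24b} A.~Deligkas, J.~Fearnley, A.~Hollender and T.~Melissourgos. Constant inapproximability for Fisher markets. In \emph{EC}, 2024. arXiv:2605.10802.

\bibitem{DFHM26} A.~Deligkas, J.~Fearnley, A.~Hollender and T.~Melissourgos. Fisher markets with approximately optimal bundles and the need for a PCP theorem for PPAD. arXiv:2604.27276, 2026.

\bibitem{GTV25} J.~Garg, Y.~Tao and L.~A. V\'egh. Approximating competitive equilibrium by Nash welfare. In \emph{SODA}, 2025.

\bibitem{GT89} A.~V. Goldberg and R.~E. Tarjan. Finding minimum-cost circulations by canceling negative cycles. \emph{Journal of the ACM}, 36(4), 1989.

\bibitem{GS99} F.~Gul and E.~Stacchetti. Walrasian equilibrium with gross substitutes. \emph{Journal of Economic Theory}, 87(1), 1999.

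\bibitem{HZ79} A.~Hylland and R.~Zeckhauser. The efficient allocation of individuals to positions. \emph{Journal of Political Economy}, 87(2), 1979.

\bibitem{Leonard83} H.~B. Leonard. Elicitation of honest preferences for the assignment of individuals to positions. \emph{Journal of Political Economy}, 91(3), 1983.

\bibitem{LTY26} Z.~Liu, Y.~Tao and Y.~Yan. Settling the complexity of Hylland--Zeckhauser equilibria. arXiv:2606.06317, 2026.

\bibitem{Negishi60} T.~Negishi. Welfare economics and existence of an equilibrium for a competitive economy. \emph{Metroeconomica}, 12, 1960.

\bibitem{S26} Strengthening the constant inapproximability of Fisher markets. arXiv:2612.38021, 2026.

\bibitem{VY11} V.~V. Vazirani and M.~Yannakakis. Market equilibrium under separable, piecewise-linear, concave utilities. \emph{Journal of the ACM}, 58(3), 2011.

\end{thebibliography}

\end{document}
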